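# Universal $k$-nearest neighbors prediction and classification for spatial data without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a double nearest neighbor rule learns the optimal spatial predictor of every stationary lattice field with a square integrable response. The rule keeps about $k'$ sites close to the target and averages the responses at the $k$ of them whose surroundings best match those of the target. If $k\to\infty$ and $k/k'\to0$, its average squared distance to the conditional expectation of the response *given all the other data* tends to zero almost surely. No mixing, ergodicity, Markov property, density or smoothness is assumed, and no window size has to be tuned. A finite sample bound holds for arbitrary fields, stationary or not, and gives nearly minimax rates. The associated classification rule attains the Bayes error given the whole remaining field.

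## 1 Introduction

In soil science, ecology or imaging, a quantity that is missing at one location has to be recovered from covariates and from its values elsewhere. The best possible answer is the conditional expectation given everything that has been observed. Kriging computes it for Gaussian fields with known covariance. Nonparametric spatial prediction seeks to do as well when no model is available.

Nonparametric estimation for random fields goes back to Tran (1990). Kernel predictors were studied by Biau and Cadre (2004) and Dabo-Niang et al. (2016), and $k$-nearest neighbor ($k$-NN) regression by Li and Tran (2009). Levina and Bickel (2006) estimate the law of a site given a fixed window. These works need mixing rates and regular densities, and they condition on a fixed finite set of variables. Mixing rates are still used in recent work on nearest neighbors (Gao et al., 2026). Other recent results concern learning the linear predictor (Siviero et al., 2022) or the validity of prediction intervals (Mao et al., 2020).

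Our starting point is the double nearest neighbor rule of Ahmed et al. (2018). It selects $k'$ neighboring sites, and among them the $k$ with the closest covariates. Their analysis leaves two gaps. First, it rests on a mixing condition whose practical value the authors themselves question (their Remark 1). Second, the rule converges to the regression $E(Y_i\mid X_i)$. Their Theorem 1 is written with $Y_i$ as the limit, but the lemma from which it is deduced gives the regression. In the limit, therefore, the rule gains nothing from the dependence between neighboring responses, which is the information that kriging uses.

We close both gaps. We keep the two selection steps, but in the second one we compare the entire surroundings of two sites. Matching a pattern as far out as a minimal number of replicates allows is a device of multiple-point geostatistics (Strebelle, 2002). We prove that the resulting rule is strongly consistent for the optimal predictor of every stationary field, under the two conditions on the number of neighbors that are used for independent data (Stone, 1977; Devroye et al., 1994). To our knowledge, no such result was known for a $k$-NN spatial predictor, even for binary fields on the line.

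The closest results concern forecasting a stationary time series from its past. Universal schemes are due to Ornstein (1978), Algoet (1992) and Morvai et al. (1996). Morvai et al. (1997) obtain weak consistency by matching rounded patterns of a prescribed length, and we borrow their use of rounding. Almost sure convergence of time averages was proved by Morvai and Weiss (2005) for finite alphabets, and by Biau et al. (2010) for a mixture of infinitely many nearest neighbor experts. In forecasting, the optimal residuals are martingale differences. In spatial prediction they are not, since each response is a covariate for every other one. Two-sided contexts do appear in universal denoising (Weissman et al., 2005), where a known memoryless channel supplies independent randomness. No such randomness is available here.

Section 2 defines the predictor and Section 3 states its properties. Section 4 treats classification and Section 5 concludes. The proofs are in the Appendix.

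## 2 Model and construction of the predictor

Let $\{Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R,\ i\in\mathbb Z^N\}$, $N\ge1$, be a random field observed on $\mathcal I_n=\{1,\dots,n\}^N$, and put $\hat n=n^N$. Let $\mathcal F_i$ be the $\sigma$-field generated by all the covariates and by the responses $Y_j$, $j\ne i$. The target is
$$Y_i^*=E(Y_i\mid\mathcal F_i).$$
No predictor of $Y_i$ has a smaller mean squared error, even one that knows the law of the field and sees the rest of the infinite lattice.

**Neighbors in space.** Choose an integer $\ell=\ell_n\le n$ and put $k'=\ell^N$. Partition $\mathcal I_n$, without looking at the data, into boxes whose sides have between $\ell$ and $2\ell$ sites. A single box is allowed. The prediction at $i$ uses only the box $Q$ containing $i$, and values outside $Q$ are read as $0$.

**Neighbors in surroundings.** For an integer $q\ge0$, let $[y]_q$ be $2^{-q}\lfloor2^qy\rfloor$ clipped to $[-q,q]$. Vectors are rounded coordinatewise. Note that $[y]_q$ is a function of $[y]_{q+1}$.

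List $\mathbb Z^N\setminus\{0\}$ as $u_1,u_2,\dots$ in order of nondecreasing Euclidean norm. Fix once and for all integers $0=m_0\le m_1\le\cdots$ tending to infinity, with $m_{s+1}\le m_s+1$; for instance $m_s=s$. Put
$$W_s=\{u_1,\dots,u_{m_s}\},\qquad q_s=\lfloor\log_2(1+m_s)\rfloor .$$
The *pattern* of the site $i\in Q$ at level $s$ is
$$D_s(i)=\Big([X_i]_s,\ \big([Z_{i+u}]_{q_s}\big)_{u\in W_s}\Big).$$
It takes finitely many values and does not involve $Y_i$. A level is *admissible* if $m_s\le k'$, so the window may be about as large as the box.

Let $R_s(i)$ be the set of $j\in Q\setminus\{i\}$ such that $D_s(j)$ and $D_s(i)$ agree in every scalar entry. If $D_s(j)$ contains the unknown entry $[Y_i]_{q_s}$, that one comparison is skipped. These sets decrease with $s$, starting from $R_0(i)=Q\setminus\{i\}$.

Given $1\le k=k_n<k'$, let $s_i$ be the largest admissible level with $|R_s(i)|\ge k$. Then $R(i)=R_{s_i}(i)$ is the set of the $k$ nearest neighbors of $i$, ties included. For a bounded Borel function $\varphi$, define
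$$\widehat\varphi_i=\frac1{|R(i)|}\sum_{j\in R(i)}\varphi(Y_j).\tag{1}$$
The predictor $\widehat Y_i$ is (1) with $\varphi(y)$ equal to $y$ clipped to $[-k^{1/4},k^{1/4}]$. For bounded responses and large $k$, it is the plain average of the neighbors. It never uses $Y_i$.

## 3 Main results

We use the following assumptions.

- **(H1)** The field $(Z_i)$ is strictly stationary.
- **(H2)** $k\to\infty$ and $k/k'\to0$.
- **(H3)** $EY_0^2<\infty$.

We write $\mathcal J$ for the shift-invariant $\sigma$-field. Unless stated otherwise, $C$ denotes constants depending only on $N$.

**Theorem 1.** *Assume (H1) and (H2).*

*(a) For every bounded Borel function $\varphi$,*
$$\frac1{\hat n}\sum_{i\in\mathcal I_n}\big(\widehat\varphi_i-E(\varphi(Y_i)\mid\mathcal F_i)\big)^2\longrightarrow0\quad\text{almost surely and in mean.}$$

*(b) If (H3) also holds, then*
$$\frac1{\hat n}\sum_{i\in\mathcal I_n}\big(\widehat Y_i-Y_i^*\big)^2\longrightarrow0\quad\text{almost surely and in mean.}$$

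**Remark 1.**

1. By (b), Minkowski's inequality and the ergodic theorem, the observable leave-one-out error $\hat n^{-1}\sum_i(\widehat Y_i-Y_i)^2$ tends almost surely to the optimal error $E((Y_0-Y_0^*)^2\mid\mathcal J)$. On a Gaussian field the rule thus matches cokriging with the true mean and covariance.
2. Indicator functions in (a) give the conditional distribution of the response.
3. The number of neighbors may be selected from the data, even site by site, for example by cross-validation. It need only lie between $k$ and a deterministic $\bar k=o(k')$. The sole change in the proof is that $\bar k/k'$ replaces $k/k'$ in (6).
4. The regression function cannot be estimated consistently from every ergodic process (Nobel, 1999). There is no conflict, because the error here is measured at the sites of the field itself and not at an independent test point.

To predict at one given site, say $0$, let $\overline Y_\ell$ be the mean of the $\ell^N$ predictions obtained when $Q$ runs over the cubes of side $\ell$ containing $0$. Here $k=k(\ell)$.

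**Corollary 1.** *Suppose that (H2) holds as $\ell\to\infty$.*

*(a) Under (H1) and (H3), $E(\overline Y_\ell-Y_0^*)^2\to0$.*

*(b) There is a sequence $\ell_1<\ell_2<\cdots$, not depending on the law, such that $\overline Y_{\ell_n}\to Y_0^*$ almost surely for every stationary field with bounded response.*

The sequence in (b) grows very fast, like the data requirement of Morvai et al. (1996).

Responses may also be missing at a positive fraction of the sites. Let $\delta_i\in\{0,1\}$ indicate that $Y_i$ is observed. Form $R(i)$ and $\mathcal F_i$ from the coded responses $\delta_j\exp(Y_j)$, and let the average (1) run over the observed neighbors, with value $0$ if there is none.

**Corollary 2.** *Theorem 1(a) holds for this rule if $(\delta_i)$ is stationary, independent of $(Z_i)$, and $P(\delta_0=1\mid\delta_j,\ j\neq0)>0$ almost surely.*

The next result makes no assumption on the law of the field.

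**Theorem 2.** *Let $\varphi$ take values in $[0,1]$ and put $p_i=E(\varphi(Y_i)\mid\mathcal F_i)$. Fix a box $Q$ and an admissible level $t$. Let $f_i$, $i\in Q$, be $[0,1]$-valued Borel functions of the data in $Q$, such that each response enters at most $b$ of them. Suppose that, almost surely and for every $s\le t$, the patterns $D_s(i)$ take at most $\nu_s$ values and*
$$D_s(i)=D_s(j)\ \Longrightarrow\ |f_i-f_j|\le\omega_s .$$
*Then*
$$\frac1{|Q|}\sum_{i\in Q}E(\widehat\varphi_i-p_i)^2\le C\Big\{\frac1{|Q|}\sum_{i\in Q}E(f_i-p_i)^2+\frac{b+\log2k}{k}+\omega_t^2+\frac k{k'}\sum_{s<t}\nu_{s+1}\omega_s^2\Big\}.$$

The $f_i$ may change from box to box. This is how the first selection step handles nonstationarity.

**Corollary 3.** *Let $d\ge3$, $X_i\in[0,1]^d$ and $Y_i\in[0,1]$, with a law that may depend on $n$. Suppose that $Y_i^*=r(i/n,X_i)$ on $\mathcal I_n$ for a $1$-Lipschitz function $r$ with values in $[0,1]$. Let $m_s$ grow so slowly that $(2^{q_s}+1)^{(d+1)m_s}\le s+1$. Then*
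$$\frac1{\hat n}\sum_{i\in\mathcal I_n}E(\widehat Y_i-Y_i^*)^2\le C_{N,d}\,\log(2\hat n)\Big\{\Big(\frac k{k'}\Big)^{2/d}+\frac1k+\Big(\frac{k'}{\hat n}\Big)^{2/N}\Big\}.$$
*The last term is absent if $r$ does not depend on the site.*

Up to a logarithm, the first two terms are the square of the rate of Ahmed et al. (2018). The hypotheses differ: here the noise is centered given $\mathcal F_i$, while the covariates have an arbitrary joint law. Optimizing $k$ and $k'$ gives the order $\hat n^{-2/(2+d+N)}\log\hat n$. If $r$ does not depend on the site, it gives $\hat n^{-2/(2+d)}\log\hat n$, which is within a logarithm of the minimax rate for independent data (Stone, 1982).

The proofs face three difficulties.

- The missing response belongs to the patterns of other sites, and these may be far more numerous than $k$. Lemma 1 shows that it seldom affects many neighbors.
- Matching windows may be as large as the box. Lemma 4 shows that levels beyond about $(\log k')^2$ sites hardly change the averages.
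- The residuals have no martingale structure. Lemma 6 supplies a strong law for them.

## 4 The associated $k$-NN supervised classification rule

Suppose now that $Y_i\in\{1,\dots,M\}$, and let $g_i$ be the most frequent label in $R(i)$, the smallest one in case of a tie. Define
$$L_n=\frac1{\hat n}\sum_{i\in\mathcal I_n}P(g_i\ne Y_i\mid\mathcal F_i),\qquad L^*=E\Big(1-\max_cP(Y_0=c\mid\mathcal F_0)\,\Big|\,\mathcal J\Big).$$
For an ergodic field, $L^*$ is the smallest error probability of any classifier that sees all the covariates and all the other labels. It is at most the Bayes error based on $X_0$ alone.

**Theorem 3.** *Under (H1) and (H2), $L_n\to L^*$ almost surely.*

Indeed, put $p_i^c=P(Y_i=c\mid\mathcal F_i)$ and let $\widehat p_i^{\,c}$ be the frequency of $c$ in $R(i)$. Since $g_i$ is $\mathcal F_i$-measurable,
$$0\le P(g_i\ne Y_i\mid\mathcal F_i)-\big(1-\max_cp_i^c\big)\le\sum_c|\widehat p_i^{\,c}-p_i^c| .$$
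The claim follows from Theorem 1(a) and the ergodic theorem.

## 5 Conclusion

A double nearest neighbor rule that compares surroundings extracts, in the limit, all the predictive information in a stationary field. Its only tuning conditions are those of the independent case, and its leave-one-out error consistently estimates the best achievable error. The results concern lattices and increasing domains. Irregular locations in continuous space and infill asymptotics are not covered.

## 6 Appendix

Besides martingale convergence, we use two standard facts about a stationary real field $(U_i)$ (Krengel, 1985, Chapter 6). If $U_0$ is integrable, then $\hat n^{-1}\sum_{\mathcal I_n}U_i\to E(U_0\mid\mathcal J)$ almost surely and in mean. If $U_0$ is square integrable, then $\|\sup_n\hat n^{-1}\sum_{\mathcal I_n}|U_i|\,\|_2\le C\|U_0\|_2$.

### Technical lemmas

Let $\varphi$ take values in $[0,1]$, and write
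$$\xi_i=\varphi(Y_i),\qquad p_i=E(\xi_i\mid\mathcal F_i),\qquad\varepsilon_i=\xi_i-p_i .$$
In Lemmas 1 to 5 the box $Q$ is fixed, sums over $i$ run over $Q$, and all statements are pathwise.

The *class* of $i$ at level $s$ is $V_s(i)=\{j\in Q:D_s(j)=D_s(i)\}$. Any two classes are nested or disjoint. Unlike $R_s(i)$, the class may depend on $Y_i$. We have $V_s(i)\setminus\{i\}\subset R_s(i)$, and we call the sites of $R_s(i)\setminus V_s(i)$ *spurious*. Put
$$\sigma_i=\max_{s\text{ admissible}}|R_s(i)\,\triangle\,V_s(i)|,$$
which is one plus the largest number of spurious sites at any level.

**Lemma 1.** *For every data set, $\sum_i\min(1,\sigma_i/k)\le C|Q|\log(2k)/k$.*

*Proof.* Let $B(x)$ be the set of lattice points of sup-norm at most $x$; diameters also refer to this norm. If $q_s=q\ge1$, then $2^q\le m_s+1<2^{q+1}$. Hence there are constants $c_1,c_2>0$, depending only on $N$, such that
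$$B(3\rho)\subset W_s\cup\{0\}\subset B(c_2\rho),\qquad\rho=c_12^{q/N}.\tag{2}$$
Fix $q$. Put $y(w)=[Y_w]_q$, with $y=0$ outside $Q$, and $\Delta(v)=\{w:y(w)\ne y(w+v)\}$. Call $i$ *$q$-singular* if there is a nonzero $v_i\in B(\rho)$ such that

- both $i$ and $i-v_i$ lie in $\Delta(v_i)$, and
- the set $E_i=\Delta(v_i)\cap(i+B(2\rho))$ has at most three points.

*Step 1: many spurious sites force singularity.* The set $B(c_2\rho)$ is covered by $K_0=K_0(N)$ sets of diameter at most $\rho$. Suppose that $i$ has more than $K_0$ spurious sites at a level $s$ with $q_s=q$, and translate so that $i=0$. A spurious site $j$ satisfies
$$-j\in W_s,\qquad y(-j)\ne y(0),\qquad y(j+u)=y(u)\quad\text{for }u\in W_s\setminus\{-j\}.$$
Two distinct spurious sites $j,j'$ have $v=j'-j\in B(\rho)$. Then $y(v)=y(-j)\neq y(0)$ and $y(-v)=y(-j')\ne y(0)$, so $0$ and $-v$ lie in $\Delta(v)$. For $w\in B(2\rho)\setminus\{0,-v,-j'\}$,
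$$y(w)=y(j'+w)=y(j+w+v)=y(w+v).$$
Thus $i$ is $q$-singular.

*Step 2: a set $\Sigma$ of $q$-singular sites with diameter at most $\rho$ has at most 24 points.* At most three sites of $\Sigma$ share the same vector $v_i$, because all such sites lie in the set $E_i$ of any one of them.

Take $i,i'\in\Sigma$ and $w\in\{i-v_i,i\}$. Since $y(w)\ne y(w+v_i)$, the value of $y$ changes somewhere along the path
$$w,\quad w+v_{i'},\quad w+v_{i'}+v_i,\quad w+v_i .$$
Therefore $w\in E_{i'}$, or $w+v_{i'}\in E_i$, or $w+v_i\in E_{i'}$.

Suppose the middle alternative holds for one of the two points $w$. Given $i$, this leaves at most six values for $v_{i'}$, hence at most 18 choices of $i'$.

Otherwise $E_{i'}$ meets both $\{i-v_i,i\}$ and $\{i,i+v_i\}$. Then $i$ is a point of $E_{i'}$ or the midpoint of two of its points. Given $i'$, this leaves at most six choices of $i$.

Counting ordered pairs gives $|\Sigma|^2\le24|\Sigma|$.

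*Step 3: summation.* Admissible levels have $2^q\le2k'$, so $Q$ is covered by $C|Q|2^{-q}$ sets of diameter at most $\rho$. By Step 2, it contains at most $C|Q|2^{-q}$ $q$-singular sites.

Let $K>K_0$ be an integer. If $\sigma_i>K$, then $i$ has at least $K$ spurious sites at some level $s$. Hence $K\le m_s<2^{q_s+1}$, and $i$ is $q_s$-singular by Step 1. Summing over $q$ gives $\#\{i:\sigma_i>K\}\le C|Q|/K$. After enlarging $C$, this holds for all $K\ge1$. It remains to use $\sum_i\min(k,\sigma_i)=\sum_{K=0}^{k-1}\#\{i:\sigma_i>K\}$. ∎

For a real vector $e=(e_j)_{j\in Q}$ and a set $A\subset Q$, put
$$S_e(A)=\frac{\sum_{j\in A}e_j}{|A|+k}.$$
Suppose that $|e_j|,|e'_j|\le1$. Let $J$ count the sites of $A\triangle A'$ together with the sites of $A\cap A'$ at which $e_j\ne e_j'$. Then
$$|S_e(A)-S_{e'}(A')|\le\frac{2J}{\max(|A|,|A'|)+k}.\tag{3}$$
Indeed, if $|A|\ge|A'|$, then $|A|+k$ times the difference equals $\sum_Ae_j-\sum_{A'}e'_j-(|A|-|A'|)S_{e'}(A')$.

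The next lemma is the classical computation behind Doob's $L^2$ inequality.

**Lemma 2.** *Let $T$ be a level and $\Psi_i(e)=\max_{s\le T}S_e(V_s(i))_+$. For every real vector $e$,*
$$\sum_i\Psi_i(e)^2\le2\sum_ie_i\Psi_i(e),\qquad\text{and hence}\qquad\sum_i\Psi_i(e)^2\le4\sum_ie_i^2 .$$

*Proof.* For $\lambda>0$, the set $\{i:\Psi_i(e)>\lambda\}$ is the disjoint union of the maximal classes $V$ of level at most $T$ with $S_e(V)>\lambda$. Each of them has $\sum_Ve_j\ge\lambda|V|$. Thus $\sum_i(e_i-\lambda)\mathbb I\{\Psi_i(e)>\lambda\}\ge0$. Integrate over $\lambda>0$, and then apply the Cauchy–Schwarz inequality. ∎

Now let $f_i,t,b,\nu_s,\omega_s$ be as in Theorem 2, and set $e_j=\xi_j-f_j$. Let $e^{(i)}$ be the same vector computed after replacing $Y_i$ by $0$. For an admissible level $T$, define
$$G_i^\pm=\max_{s\le T}\big(\pm S_{e^{(i)}}(R_s(i))\big)_+\in[0,1].\tag{4}$$
These variables do not involve $Y_i$.

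**Lemma 3.** *We have*
$$\sum_i\max_{s\le T}S_e(V_s(i))^2\le8\sum_i(p_i-f_i)^2+4\sum_i\varepsilon_i(G_i^+-G_i^-)+C|Q|\frac{b+\log2k}k,\tag{5}$$
*and, with the maximum taken over all admissible levels,*
$$\sum_i(\widehat\varphi_i-f_i)^2\le12\sum_i\max_sS_e(V_s(i))^2+C|Q|\Big\{\frac{\log2k}k+\omega_t^2+\frac k{k'}\sum_{s<t}\nu_{s+1}\omega_s^2\Big\}.\tag{6}$$

*Proof.* Write $\Psi_i^\pm=\Psi_i(\pm e)$. By (3),
$$|\Psi_i^\pm-G_i^\pm|\le\tau_i:=\min\{1,2(\sigma_i+b)/k\}.$$
Since $e_i=(p_i-f_i)+\varepsilon_i$, Lemma 2 gives
$$\sum_i(\Psi_i^\pm)^2\le2\sum_i(p_i-f_i)^2+\frac12\sum_i(\Psi_i^\pm)^2\pm2\sum_i\varepsilon_iG_i^\pm+2\sum_i\tau_i .$$
Adding the two inequalities and using Lemma 1 proves (5).

For (6), write $V=V_{s_i}(i)$. Apply (3) to the vector $(\xi_j-f_i)_j$ on the sets $R(i)$ and $V$. Since $|R(i)|\ge k$ and $|\widehat\varphi_i-f_i|\le1$, we obtain
$$|\widehat\varphi_i-f_i|\le2|S_e(V)|+2\max_{j\in V}|f_j-f_i|+4\min(1,\sigma_i/k).$$
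The maximum in the middle is at most $\omega_{\min(s_i,t)}$. If $s_i=s<t$, then $|R_{s+1}(i)|<k$, so $|V_{s+1}(i)|\le k$. At most $k\nu_{s+1}$ sites lie in such classes. Square, sum over $i$, and use Lemma 1 and $|Q|\ge k'$. ∎

The next proof applies to the empirical law of patterns the fact that erasure entropy is at most entropy (Verdú and Weissman, 2008).

**Lemma 4.** *Let $m_T\ge1$, and let $\zeta_i$ be $\xi_i$ minus the mean of $\xi$ over $V_T(i)$. For every $q\le q_T$ and every function $\psi$ with values in $[0,1]$,*
$$\sum_i\zeta_i^2\le\sum_i\big(\xi_i-\psi([Y_i]_q)\big)^2+C|Q|\Big(\frac{\log|Q|}{m_T}+\frac{m_T}\ell\Big).$$

*Proof.* Take $\rho$ from (2) at level $T$, and let $\Gamma=\{0,\dots,\lfloor\rho\rfloor\}^N$. Then $|\Gamma|\ge m_T/C$ and $\Gamma-\Gamma\subset W_T\cup\{0\}$. Let $y(w)=[Y_w]_q$, with $y=0$ outside $Q$. Keeping the data fixed, let $U$ be uniform on $Q$. The chain rule for Shannon entropy gives
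$$\sum_{u\in\Gamma}H\big(y(U+u)\,\big|\,y(U+u'),\ u'\in\Gamma\setminus\{u\}\big)\le H\big((y(U+u))_{u\in\Gamma}\big)\le\log|Q| .$$
Choose $u$ whose term is at most $\log|Q|/|\Gamma|$. Every probability vector $(\alpha_c)$ satisfies $1-\max_c\alpha_c\le-\log\max_c\alpha_c\le H(\alpha)$. Guessing the conditionally most probable value of $y(U+u)$ therefore fails with probability at most $C\log|Q|/m_T$.

At a site $i\in Q\cap(Q+u)$, this guess is a function of $D_T(i)$. Moreover $|Q\setminus(Q+u)|\le C|Q|m_T/\ell$. So some $[0,1]$-valued function of $D_T(i)$ equals $\psi([Y_i]_q)$ at all but $C|Q|(\log|Q|/m_T+m_T/\ell)$ sites. Among all functions of $D_T(i)$, the class means minimize the sum of squared distances to the $\xi_i$. ∎

**Lemma 5.** *Suppose that $f_i=h(D_t(i))$ with $t\le T$. Changing one response changes each of the vectors $G^+$ and $G^-$ in $\ell^1$ norm by at most*
$$(m_T+1)^2+4(m_T+1)(1+\log|Q|).$$

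*Proof.* Suppose that $Y_a$ is changed, and put $A=Q\cap(\{a\}\cup(a-W_T))$. The sites of $A\cup(A+W_T)$ contribute at most $(m_T+1)^2$.

Take any other site $i$, and a level $s\le T$. For $j\notin A$, neither $e_j^{(i)}$ nor the membership of $j$ in $R_s(i)$ changes. For $j\in A$, the pattern $D_s(j)$ does not involve $Y_i$, so $j\in R_s(i)$ if and only if $i\in V_s(j)$. Also $|R_s(i)|+k\ge|V_s(i)|$. By (3), $G_i^\pm$ changes by at most
$$\sum_{j\in A}\Big(\frac2{\kappa_j(i)}+\frac2{\kappa'_j(i)}\Big).$$
Here $\kappa_j(i)$ is the size of the smallest class $V_s(j)$, $s\le T$, that contains $i$, and $\kappa'_j(i)$ is the same quantity for the changed data. The classes of $j$ are nested, so $\#\{i:\kappa_j(i)\le x\}\le x$ for all $x\ge0$. Hence $\sum_i1/\kappa_j(i)\le1+\log|Q|$, and likewise for $\kappa'_j$. ∎

Under (H1), let $D_t^\circ(i)$ be the pattern computed from the whole field, without replacing outside values by $0$. Write
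$$f^\circ_{t,i}=E(\xi_i\mid D_t^\circ(i))=h_t(D_t^\circ(i)),$$
where $h_t$ takes values in $[0,1]$ and does not depend on $i$. The $\sigma$-fields of the $D_t^\circ(0)$ increase to $\mathcal F_0$, so
$$\|p_0-f_{t,0}^\circ\|_2\to0\qquad(t\to\infty).\tag{7}$$

The last lemma is a strong law for the residuals $\varepsilon_i$. The idea that insensitivity to one coordinate can replace mixing appears in the second moment bounds of Chatterjee (2007) for spin systems. Here the $p_i$ have no known regularity and (7) has no rate, so we treat all sample sizes at once instead of summing probabilities.

**Lemma 6.** *Assume (H1). Let $G_{n,i}$, $i\in\mathcal I_n$, be $[0,1]$-valued Borel functions of the data in $\mathcal I_n$, with $G_{n,i}$ not involving $Y_i$. Suppose that changing one response changes $(G_{n,i})_i$ in $\ell^1$ norm by at most $\beta_n$, where $\beta_n\log n/\hat n\to0$. Then*
$$\frac1{\hat n}\sum_{i\in\mathcal I_n}\varepsilon_iG_{n,i}\longrightarrow0\quad\text{almost surely.}$$

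*Proof.* Fix $t$ and $\eta\in(0,1)$, and put
$$F_n=\frac1{\hat n}\sum_{i\in\mathcal I_n}(\xi_i-f^\circ_{t,i})G_{n,i},\qquad\Lambda_t=\sup_n\frac1{\hat n}\sum_{i\in\mathcal I_n}|p_i-f^\circ_{t,i}| .$$
By (7) and the maximal inequality, $E\Lambda_t\to0$. We have $|F_n|\le1$, and changing one response changes $F_n$ by at most $c_n=(\beta_n+m_t+1)/\hat n$.

For $n_0\le n\le n_1$, define
$$w_n=n^{4(F_n-\eta)/\eta},\qquad\pi_n=\frac{w_n}{1+\sum_{l=n_0}^{n_1}w_l}.$$
Also put $\theta=(4/\eta)\sup_{n\ge n_0}c_n\log n$ and $\gamma=\sum_{n\ge n_0}n^{-2}$. Both tend to $0$ as $n_0\to\infty$.

If $F_n<\eta/2$, then $\pi_n\le n^{-2}$. If some $F_n\ge\eta$, then $\sum_n\pi_n\ge1/2$. Consequently
$$\sum_n\pi_nF_n\ge\frac\eta2\sum_n\pi_n-2\gamma\ge\frac\eta4\,\mathbb I\Big\{\max_{n_0\le n\le n_1}F_n\ge\eta\Big\}-2\gamma.\tag{8}$$

Let $\pi_n^{(i)}$ be $\pi_n$ computed after replacing $Y_i$ by $0$. This replacement multiplies each $w_l$ by a factor in $[e^{-\theta},e^\theta]$, so $|\pi_n-\pi_n^{(i)}|\le(e^{2\theta}-1)\pi_n$. The variable $G_{n,i}\pi_n^{(i)}$ is $\mathcal F_i$-measurable, and hence orthogonal to $\varepsilon_i$. It follows that
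$$E(\varepsilon_iG_{n,i}\pi_n)\le(e^{2\theta}-1)E\pi_n .$$
Average over $i\in\mathcal I_n$, sum over $n$, and use $\sum_n\pi_n\le1$. This gives
$$E\sum_n\pi_nF_n\le e^{2\theta}-1+E\Lambda_t.\tag{9}$$

Combine (8) and (9), and let $n_1\to\infty$ and then $n_0\to\infty$. We get $P(F_n\ge\eta\text{ infinitely often})\le4E\Lambda_t/\eta$. Since $\hat n^{-1}\sum_i\varepsilon_iG_{n,i}\le F_n+\Lambda_t$,
$$P\Big(\limsup_n\frac1{\hat n}\sum_i\varepsilon_iG_{n,i}>2\eta\Big)\le\frac{5E\Lambda_t}\eta .$$
Let $t\to\infty$ and then $\eta\to0$. The same argument applied to $-F_n$ bounds the lower limit. ∎

### Proof of Theorem 2

Take for $T$ the last admissible level, insert (5) into (6), and take expectations. The $G_i^\pm$ are $\mathcal F_i$-measurable, so $E(\varepsilon_iG_i^\pm)=0$. Conclude with $(\widehat\varphi_i-p_i)^2\le2(\widehat\varphi_i-f_i)^2+2(f_i-p_i)^2$. ∎

The same proof applies if $\mathcal F_i$ is replaced, in the definition of $p_i$, by any $\sigma$-field for which $G_i^+$ and $G_i^-$ are measurable.

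### Proof of Theorem 1

**Part (a).** We may assume that $0\le\varphi\le1$. Fix $t$ and $q$, and define $\psi_q$ by $\psi_q([Y_0]_q)=E(\xi_0\mid[Y_0]_q)$.

In each box take $f_i=h_t(D_t(i))$. Lemma 3 then applies with $b=m_t$, $\omega_t=0$, $\omega_s=1$ for $s<t$, and numbers $\nu_s$ that do not depend on $n$. Moreover $f_i=f_{t,i}^\circ$ except at a fraction at most $Cm_t/\ell$ of the sites, which lie near the boundaries of the boxes.

Let $T$ be the first level with $m_T=\lfloor(\log k')^2\rfloor$. For large $n$, this level is admissible, $T\ge t$ and $q_T\ge q$.

We first reduce to levels $s\le T$. On $V_T(i)$ the vector $f$ is constant, so $e_j$ equals $\zeta_j$ plus the mean of $e$ over $V_T(i)$. For $s>T$ we have $V_s(i)\subset V_T(i)$. Since $x/(x+k)$ increases with $x$,
$$|S_e(V_s(i))|\le|S_\zeta(V_s(i))|+|S_e(V_T(i))| .$$
Lemma 2, applied to $\pm\zeta$ with all admissible levels, now gives
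$$\sum_{i\in Q}\max_sS_e(V_s(i))^2\le2\sum_{i\in Q}\max_{s\le T}S_e(V_s(i))^2+16\sum_{i\in Q}\zeta_i^2.\tag{10}$$

Combine (6), (10), (5) and Lemma 4, and sum over the boxes. By (H2),
$$\frac1{\hat n}\sum_{i\in\mathcal I_n}(\widehat\varphi_i-p_i)^2\le\frac C{\hat n}\sum_{i\in\mathcal I_n}\Big\{(p_i-f^\circ_{t,i})^2+\big(\xi_i-\psi_q([Y_i]_q)\big)^2\Big\}+\frac C{\hat n}\Big|\sum_{i\in\mathcal I_n}\varepsilon_i(G_i^+-G_i^-)\Big|+o(1),$$
where the $o(1)$ term is deterministic.

A response affects only its own box. By Lemma 5, both $G^+$ and $G^-$ satisfy the hypotheses of Lemma 6 with $\beta_n=O(\log^4n)$. The second term on the right therefore tends to $0$ almost surely. By the ergodic theorem,
$$E\limsup_n\frac1{\hat n}\sum_{i\in\mathcal I_n}(\widehat\varphi_i-p_i)^2\le C\|p_0-f^\circ_{t,0}\|_2^2+C\|\xi_0-\psi_q([Y_0]_q)\|_2^2 .$$
The right side tends to $0$ as $t,q\to\infty$, by martingale convergence. This proves almost sure convergence, and convergence in mean follows by boundedness.

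**Part (b).** Fix $L>0$ and let $\varphi$ be clipping to $[-L,L]$. Put $a_j=\min(|Y_j|,k^{1/4})\,\mathbb I\{|Y_j|>L\}$. Once $k^{1/4}\ge L$, inequality (3) applied to $k^{-1/4}a$ gives
$$|\widehat Y_i-\widehat\varphi_i|\le2S_a(R(i))\le2S_a(V_{s_i}(i))+4k^{1/4}\min(1,\sigma_i/k).$$
By Lemmas 1 and 2,
$$\frac1{\hat n}\sum_{i\in\mathcal I_n}(\widehat Y_i-\widehat\varphi_i)^2\le\frac{32}{\hat n}\sum_{i\in\mathcal I_n}Y_i^2\,\mathbb I\{|Y_i|>L\}+\frac{C\log2k}{\sqrt k}.$$
By Jensen's inequality,
$$\big(Y_i^*-E(\varphi(Y_i)\mid\mathcal F_i)\big)^2\le E\big(Y_i^2\,\mathbb I\{|Y_i|>L\}\mid\mathcal F_i\big).$$
Apply part (a) and the ergodic theorem to the average in (b). Both the expectation of its upper limit and the upper limit of its expectation are at most $CE(Y_0^2\,\mathbb I\{|Y_0|>L\})$. Let $L\to\infty$. ∎

### Proof of Corollary 1

By convexity and stationarity,
$$E(\overline Y_\ell-Y_0^*)^2\le\ell^{-N}\sum_{i\in\mathcal I_\ell}E(\widehat Y_i-Y_i^*)^2,$$
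where the right side uses the single box $\mathcal I_\ell$. So (a) follows from Theorem 1(b).

For (b), let $\nu_t$ be the number of all possible patterns of level $t$. Start from $t_1=1$. Given $t=t_n$, choose $\ell=\ell_n$ larger than its predecessors, such that $t$ is admissible and
$$\frac{m_t+\log2k}k+\frac{t\nu_tk}{k'}+\frac{m_t}\ell\le2^{-n}.$$
Then choose $t_{n+1}>t_n$ such that $W_{t_{n+1}}\supset B(\ell_n)\setminus\{0\}$, and such that $q_{t_{n+1}}$ exceeds both $n$ and every level admissible for $\ell_n$. These choices do not depend on the law.

Suppose that the response is bounded, and put $\mu_n=E(Y_0\mid D^\circ_{t_n}(0))=h(D^\circ_{t_n}(0))$. For large $n$, clipping is inactive and $|[Y_i]_n-Y_i|\le2^{-n}$. Apply Theorem 2, after an affine rescaling, on a cube of side $\ell_n$, with responses $[Y_i]_n$ in the average (1) and $f_i=h(D_{t_n}(i))$.

The variables $G_i^\pm$ are functions of $D^\circ_{t_{n+1}}(i)$. By the observation following the proof of Theorem 2, we may take $p_i=E([Y_i]_n\mid D^\circ_{t_{n+1}}(i))$. Averaging over cubes as above gives
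$$E(\overline Y_{\ell_n}-\mu_{n+1})^2\le CE(\mu_{n+1}-\mu_n)^2+O(2^{-n}).$$
The right side is summable because $(\mu_n)$ is a bounded martingale. Hence $\overline Y_{\ell_n}-\mu_{n+1}\to0$ almost surely. Since $\mu_n\to Y_0^*$ almost surely, (b) follows. ∎

### Proof of Corollary 2

Assume that $|\varphi|\le1$. The coded field is stationary, and both $\delta_i$ and $\delta_i\varphi(Y_i)$ are bounded functions of the coded response. Put $\lambda_i=P(\delta_i=1\mid\delta_j,\ j\ne i)$ and $p_i=E(\varphi(Y_i)\mid\mathcal F_i)$. Conditioning first on the whole field $Z$ and on $(\delta_j)_{j\neq i}$ gives
$$E(\delta_i\mid\mathcal F_i)=\lambda_i,\qquad E(\delta_i\varphi(Y_i)\mid\mathcal F_i)=\lambda_ip_i .$$
Let $\widehat\lambda_i$ be the fraction of observed sites in $R(i)$. Then $\widehat\lambda_i\widehat\varphi_i$ is the mean of $\delta_j\varphi(Y_j)$ over $R(i)$, and
$$\lambda_i|\widehat\varphi_i-p_i|\le|\widehat\lambda_i-\lambda_i|+|\widehat\lambda_i\widehat\varphi_i-\lambda_ip_i| .$$
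By Theorem 1(a), for each $\eta>0$ the sites with $\lambda_i\ge\eta$ contribute $o(1)$ to the average squared error, almost surely. The other sites have limiting frequency $P(\lambda_0<\eta\mid\mathcal J)$, which tends to $0$ almost surely as $\eta\to0$. Convergence in mean follows by boundedness. ∎

### Proof of Corollary 3

In each box $Q$ fix a site $i_Q$ and take $f_i=r(i_Q/n,X_i)$. Then $b=0$ and $|f_i-Y_i^*|\le C\ell/n$; this difference vanishes if $r$ does not depend on the site. Theorem 2 applies with
$$\omega_s=\sqrt d\,2^{-s},\qquad\nu_s=(s+1)(2^s+1)^d,\qquad t=\lfloor d^{-1}\log_2(k'/k)\rfloor .$$
The level $t$ is admissible because $m_t\le t\le k'$. Since $d\ge3$,
$$\omega_t^2+\frac k{k'}\sum_{s<t}\nu_{s+1}\omega_s^2\le C_d\Big\{4^{-t}+\frac k{k'}(t+1)2^{(d-2)t}\Big\}\le C_d'\,(t+1)\Big(\frac k{k'}\Big)^{2/d}.$$
Summing over the boxes gives the result. ∎

## References

Ahmed, M.-S., Ndiaye, M., Attouch, M. K. and Dabo-Niang, S. (2018). $k$-nearest neighbors prediction and classification for spatial data. arXiv:1806.00385.

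Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* 20.

Biau, G., Bleakley, K., Györfi, L. and Ottucsák, G. (2010). Nonparametric sequential prediction of time series. *J. Nonparametr. Stat.* 22.

Biau, G. and Cadre, B. (2004). Nonparametric spatial prediction. *Stat. Inference Stoch. Process.* 7.

Chatterjee, S. (2007). Estimation in spin glasses: a first step. *Ann. Statist.* 35.

Dabo-Niang, S., Ternynck, C. and Yao, A.-F. (2016). Nonparametric prediction of spatial multivariate data. *J. Nonparametr. Stat.* 28.

Devroye, L., Györfi, L., Krzyżak, A. and Lugosi, G. (1994). On the strong universal consistency of nearest neighbor regression function estimates. *Ann. Statist.* 22.

Gao, Y., Hou, Y. and Lin, Z. (2026). Nearest-neighbor radii under dependent sampling. arXiv:2605.14343.

Krengel, U. (1985). *Ergodic Theorems.* De Gruyter.

Levina, E. and Bickel, P. J. (2006). Texture synthesis and nonparametric resampling of random fields. *Ann. Statist.* 34.

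Li, J. and Tran, L. T. (2009). Nonparametric estimation of conditional expectation. *J. Statist. Plann. Inference* 139.

Mao, H., Martin, R. and Reich, B. (2020). Valid model-free spatial prediction. arXiv:2006.15640.

Morvai, G. and Weiss, B. (2005). Forward estimation for ergodic time series. *Ann. Inst. H. Poincaré Probab. Statist.* 41.

Morvai, G., Yakowitz, S. and Algoet, P. (1997). Weakly convergent nonparametric forecasting of stationary time series. *IEEE Trans. Inform. Theory* 43.

Morvai, G., Yakowitz, S. and Györfi, L. (1996). Nonparametric inference for ergodic, stationary time series. *Ann. Statist.* 24.

Nobel, A. B. (1999). Limits to classification and regression estimation from ergodic processes. *Ann. Statist.* 27.

Ornstein, D. S. (1978). Guessing the next output of a stationary process. *Israel J. Math.* 30.

Siviero, E., Chautru, E. and Clémençon, S. (2022). A statistical learning view of simple kriging. arXiv:2202.07365.

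Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Strebelle, S. (2002). Conditional simulation of complex geological structures using multiple-point statistics. *Math. Geol.* 34.

Tran, L. T. (1990). Kernel density estimation on random fields. *J. Multivariate Anal.* 34.

Verdú, S. and Weissman, T. (2008). The information lost in erasures. *IEEE Trans. Inform. Theory* 54.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S. and Weinberger, M. J. (2005). Universal discrete denoising: known channel. *IEEE Trans. Inform. Theory* 51.
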